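# Alternating Minimization for Robust Regression Can Be as Slow as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of alternating minimization, the standard heuristic for robust linear regression. Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, it repeatedly ignores the $k$ rows with the largest residuals and refits the remaining rows.

We first show that for all fixed $k$ and $d$, its worst-case number of rounds is $\Theta(n^{\min(k,\lceil d/2\rceil)})$. In dimension $2k-1$ it can visit a $2^{-O(k)}$ fraction of all $\binom nk$ candidate sets. We then show that measurement noise does not prevent long runs. We give instances that take $2^{n^{\Omega(1)}}$ rounds under *every* perturbation of $b$ whose entries are at most a small constant times the inlier scale. On these instances, the algorithm itself measures the noise to exponential precision and cancels it. Finally, we obtain the worst-case exponents of hard thresholding pursuit for sparse regression and of the truncated power method for sparse PCA. All of our results are unconditional.

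## 1 Introduction

A few corrupted measurements can ruin a least squares fit. The robust linear regression problem, also called least trimmed squares [Rou84], therefore allows $k$ rows to be ignored. Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, the task is to choose a set $S$ of $k$ rows and a vector $x$ minimizing $\sum_{i\notin S}(b-Ax)_i^2$.

Exhaustive search solves this problem with $\binom nk$ least squares fits. In practice, one instead optimizes $S$ and $x$ in turn. Write $\mathrm{Top}_k(r)$ for the indices of the $k$ largest entries of $r$ in absolute value, with ties going to the smaller index.

> **Algorithm 1 (Alternating minimization).** Set $S_0=\emptyset$. For $t=0,1,2,\dots$, until a set repeats:
> 1. Let $x_t$ be the least squares fit to the rows outside $S_t$ (of minimum norm, if it is not unique).
> 2. Set $S_{t+1}=\mathrm{Top}_k(b-Ax_t)$.

Price, Silwal, and Zhou [PSZ22] investigated the exponent of $n$, as a function of $k$, that is needed to solve robust regression. Separately, they showed that alternating minimization can stop at a poor solution. We ask their first question about the heuristic. Having given up optimality, does it at least achieve a better exponent than exhaustive search?

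### 1.1 Our Results

The *number of rounds* of Algorithm 1 is the number of distinct sets among $S_1,S_2,\dots$.

**Problem 1.1.** Determine $R(n,d,k)$, the maximum number of rounds over all $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$.

We solve this problem up to constant factors for all fixed $k$ and $d$.

**Theorem 1.2.** *Let $k,d\ge1$, $n\ge k+d$, and $\ell=\min(k,\lceil d/2\rceil)$. Then*
$$R(n,d,k)\ge\left\lfloor\frac{n-k-d}{3\ell}\right\rfloor^{\ell}\qquad\text{and}\qquad R(n,d,k)\ge\left\lfloor\frac{\min(k,\,n-k-d)}{3d}\right\rfloor^{d}.$$
*For fixed $k$ and $d$, we have $R(n,d,k)=\Theta(n^\ell)$.*

For $d=2k-1$ and $n\ge12k$, the first bound is at least $(n/6k)^k\ge(6e)^{-k}\binom nk$. For $k=n/2$, the second bound is $\Omega(n^d)$ in fixed dimension, and it is $2^{n/14}$ when $d=n/14$.

These instances specify $b$ to very high precision, so one would expect a little measurement noise to rule out such behavior. Our second result shows that it does not.

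**Theorem 1.3.** *There are absolute constants $\sigma,c>0$ such that for all large $n$, there is an instance $(A,b,k)$ with $n$ rows, $k\le\sqrt n$, and rational entries of $\mathrm{poly}(n)$ bits, satisfying the following.*

1. *At most $k$ entries of $b$ exceed $1$ in absolute value.*
2. *For every $g$ with $\|g\|_\infty\le\sigma$, Algorithm 1 takes at least $2^{n^c}$ rounds on $(A,b+g,k)$.*

*In particular, if $g$ has independent centered Gaussian entries of standard deviation $\sigma/(2\sqrt{\ln n})$, the bound holds with probability at least $1-1/n$.*

The first condition fixes the scale. Without it, one could make the noise irrelevant by multiplying $b$ by a large number.

Our constructions also apply to the standard heuristics for sparse regression and sparse PCA, which we define in Section 5.

**Theorem 1.4.** *For all $n\ge k\ge1$ and $\varepsilon>0$, there are $X\in\mathbb R^{n\times n}$ with $\|X-I\|_2\le\varepsilon$ and $y\in\mathbb R^n$ on which hard thresholding pursuit visits at least $\lfloor(n-k)/3k\rfloor^k$ supports.*

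**Theorem 1.5.** *Fix $k\ge1$ and $r\ge2$. Over all $n\times n$ PSD matrices of rank at most $r$ and all starting vectors, the maximum number of supports visited by the truncated power method is $\Theta(n^{\min(k,\lfloor r/2\rfloor)})$.*

To prove Theorem 1.2, we show that one more outlier and two more dimensions suffice to replay an entire run many times. To prove Theorem 1.3, we precede a long run by a polynomial-length calibration phase. The trimming step compares residuals exactly, however noisy they are. We use these comparisons to binary search for the noise in each important row, and we store each answer in a regression coefficient that corrects the row.

We note three limitations. Our bounds concern exact termination, so an implementation with a numerical tolerance may stop earlier. For fixed $d$ and $k=n/2$, a gap remains between $\Omega(n^d)$ and $O(n^{d+1})$. Theorem 1.3 perturbs only $b$, and it uses exponentially large outliers and entries of $A$.

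### 1.2 Prior Works

**Robust regression.** A round of Algorithm 1 is the concentration step of FAST-LTS [RV06]. Its termination follows from monotonicity of the loss and finiteness of the set of candidates. Bhatia, Jain, and Kar [BJK15] prove geometric convergence under conditions on the design matrix. Exact algorithms with runtime $n^{O(d)}$ are known [MNP+14], and a recent exact solver uses a variant of the heuristic for initialization [MGM26]. We know of no published lower bound on the worst-case number of rounds.

The roughly $n^{k/2}$ lower bound of [PSZ22] applies to all algorithms. However, it assumes the minimum-weight $k$-clique conjecture, which has since been refuted [AW26]. Our bounds concern particular algorithms and need no conjecture.

**Sparse regression and sparse PCA.** Hard thresholding pursuit is due to Foucart [Fou11]. Under the restricted isometry property, it recovers a $k$-sparse vector from exact measurements in $O(k)$ iterations [BFH16]. Theorem 1.4 shows that no isometry assumption gives a similar bound on termination for arbitrary targets. The truncated power method is due to Yuan and Zhang [YZ13].

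**Other iterative methods.** Arthur and Vassilvitskii [AV06] proved a superpolynomial lower bound for the $k$-means method, which Vattani [Vat11] improved to an exponential one. The idea of detecting the end of a run and resetting it comes from [AV06]. To get the exact exponent, we need many resets at an optimal cost in both $k$ and $d$. Theorem 1.2 is analogous to the tight fixed-dimension bounds for simplex pivot rules [AZ99].

The $k$-means method becomes polynomial when its input points are perturbed [AMR11]. Superpolynomial smoothed lower bounds are known for other local search methods, such as 3-FLIP for Max-Cut [MS23].

Section 4 borrows two further ideas. Driving a computation by a clock inside an energy-decreasing system is familiar from symmetric threshold networks [Orp96]. Binary search in a base smaller than two is used to tolerate errors in analog-to-digital conversion [DDGV06].

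## 2 Lower Bounds for Alternating Minimization

In this section, we prove the lower bounds in Theorem 1.2. We first construct long runs of a simpler process and then embed them in robust regression.

### 2.1 Long Chains

An *item* is a pair $(v_j,c_j)\in\mathbb Q^d\times\mathbb Q$. Its *score* at $u\in\mathbb R^d$ is $c_j+\langle v_j,u\rangle$. We write $v(S)=\sum_{j\in S}v_j$.

**Definition 2.1 (Chain).** Given $N$ items, a *chain* of length $T$ and *quota* $k$ is a sequence of distinct $k$-sets $S_1,\dots,S_T\subseteq[N]$ with the following property. With $S_0=\emptyset$, for each $t\ge1$, every item in $S_t$ has a strictly higher score at $v(S_{t-1})$ than every item outside $S_t$.

For the induction, we use a more flexible notion. A *system* consists of items, a quota $k$, and a vector $o\in\mathbb Q^d$. Let $\mathrm{Sel}(u)$ be the set of the $k$ items with the highest scores at $u$, with ties going to the smaller index. Define
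$$\Phi(u)=o+v(\mathrm{Sel}(u)).$$
A *run* of length $T$ is a sequence of rational points $u_0,\dots,u_T$ with $u_t=\Phi(u_{t-1})$. Let $e$ be the last standard basis vector. The run has *gap* $\gamma$ if $\langle e,u_T\rangle\ge\langle e,u_t\rangle+\gamma$ for all $t<T$.

**Lemma 2.2 (Replay).** *Suppose a system has a run of length $T\ge1$ with positive gap, and let $m\ge1$. We can obtain a system that has a run of length $m(T+2)$ with positive gap in either of two ways:*

* *(a) by adding $2$ dimensions and $3m+1$ items, and raising the quota by $1$;*
* *(b) by adding $1$ dimension and $6m$ items, and raising the quota by $3m$.*

*Proof.* Let $L=3m$ and $\theta=\langle e,u_T\rangle-\gamma/2$. Choose an integer $\Gamma$ such that $\Gamma\gamma/4-1$ exceeds the absolute value of every score at $u_1,\dots,u_T$. Put $u^\circ=\Phi(\Phi(u_T)+\Gamma e)$. For $0\le p\le L$, define
$$(\pi_p,\omega_p)=\begin{cases}(u_0-u^\circ,\ Z)&p\equiv0\pmod 3,\\ (0,\ -\Gamma\theta/2)&p\equiv1\pmod 3,\\ (\Gamma e,\ Z)&p\equiv2\pmod 3.\end{cases}$$
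The integers $Z,\Lambda,Y$ will be chosen sufficiently large, in this order.

The new items implement a counter $p$. The new run passes through the following states $(u,p)$:
$$(u^\circ,0),\ (u_1,1),\dots,(u_T,1),\ (\Phi(u_T),2),\ (u^\circ,3),\ (u_1,4),\ \dots,\ (u^\circ,L).\tag{1}$$
This sequence has $m(T+2)$ steps. In each step, $u$ is replaced by $\Phi(u+\pi_p)$. For $p\not\equiv1$, the counter always advances. For $p\equiv1$, it advances exactly when
$$s(u)=\Gamma(\langle e,u\rangle-\theta)/2$$
is positive, and in these states $|s(u)|\ge\Gamma\gamma/4$.

We represent $(u,p)$ by a point whose first $d$ coordinates are $u+\pi_p$ and whose last coordinate is $\Lambda p$. Thus the new run has gap $\Lambda$. Old items get zeros in the new coordinates, so their scores are their old scores at $u+\pi_p$.

Each counter value $p$ is encoded by a set $C_p$ of new items, whose size is the increase in the quota. Consider a step of (1) in which the counter goes from $p$ to $p'$. It suffices to show that the items of $C_{p'}$ score above all old items, and that the other new items score below all old items.

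*(a)* Define $\alpha_0=0$, $\alpha_{p+1}=\alpha_p+2\omega_p$, and $h_p=-\alpha_p-\omega_p-\Lambda^2p(p+1)/2$. For $0\le j\le L$, add the item with vector and constant
$$\big(\pi_j-\Gamma e/2,\ \ Y+h_j/Y,\ \ \Lambda j\big),\qquad \alpha_j-\Lambda^2j(j-1)/2.$$
Let $C_p$ consist of new item $p$, and replace $o$ by $(o+\Gamma e/2,-Y,0)$. Selecting $C_p$ together with an old set $S$ satisfying $o+v(S)=u$ produces the point $(u+\pi_p,h_p/Y,\Lambda p)$. At this point, new item $j$ has score
$$-\frac{\Lambda^2}{2}(j-p)(j-p-1)+(\alpha_j-\alpha_p-\omega_p)+\langle\pi_j-\Gamma e/2,\,u+\pi_p\rangle+\frac{h_jh_p}{Y^2}.$$
For large $Y$, the last term has absolute value less than $1$. For large $\Lambda$, the first term puts every $j\notin\{p,p+1\}$ below all old items.

For $j=p$ and $j=p+1$, the first term vanishes and the second equals $-\omega_p$ and $\omega_p$ respectively. If $p\not\equiv1$, a large $Z$ puts item $p+1$ above all old items and item $p$ below them. If $p\equiv1$, the scores of items $p$ and $p+1$ are within $1$ of $-s(u)$ and $s(u)$. The choice of $\Gamma$ then gives the required order.

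*(b)* For $1\le j\le L$, add an item $j^+$ with vector and constant
$$\tfrac12(\pi_j-\pi_{j-1},\ \Lambda),\qquad \omega_{j-1}-\Lambda^2(j-1)/2,$$
and add its negation $j^-$. Let $C_p=\{j^+:j\le p\}\cup\{j^-:j>p\}$, and replace $o$ by $(o+\pi_0,\Lambda L/2)$. Since $\pi_L=\pi_0$, selecting $C_p$ together with an old set $S$ as above produces the point $(u+\pi_p,\Lambda p)$. At this point, $j^+$ has score
$$\frac{\Lambda^2}2(p+1-j)+\omega_{j-1}+\frac12\langle\pi_j-\pi_{j-1},\,u+\pi_p\rangle,$$
and $j^-$ has the opposite score. For $j\ne p+1$, the first term dominates and has the required sign. For $j=p+1$, the score is dominated by $Z$ if $p\not\equiv1$, and it equals $s(u)$ if $p\equiv1$. ∎

**Lemma 2.3.** *For all $m,\ell\ge1$, there are chains of length at least $m^\ell$, on $N\le k+3m\ell$ items, of each of the following kinds:*

* *(a) dimension $2\ell-1$ and quota $k=\ell$;*
* *(b) dimension $\ell$, quota $k\le3m\ell$, and entries of $\mathrm{poly}(N)$ bits.*

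*Proof.* Begin in dimension one with quota one, $o=0$, and items $(j,\ j-j^2/2)$ for $j\in[m]$. At an integer $0\le p<m$, item $j$ has score $j(p+1)-j^2/2$, which is maximized by $j=p+1$. Hence $0,1,\dots,m$ is a run with gap $1$. Apply the corresponding part of Lemma 2.2 a total of $\ell-1$ times. Each application increases $N-k$ by $3m$.

The points of a run with positive gap are distinct, since a repetition would make $u_T$ occur earlier. Thus the sets $S_t=\mathrm{Sel}(u_{t-1})$ are distinct. Now replace each item by
$$v_j'=v_j+(o-u_0)/k,\qquad c_j'=c_j+\langle v_j,u_0\rangle.$$
Then $v'(S_t)=u_t-u_0$ for all $t\ge0$. The new scores at this point equal the old scores at $u_t$ plus a term independent of $j$. Subtracting a sufficiently small multiple of $j$ from $c'_j$ breaks all ties as $\mathrm{Sel}$ does. This gives a chain.

It remains to bound the bit length in (b). Let $M\ge1$ bound all of $\|v_j\|$, $|c_j|^{1/2}$, $\|o\|$, and $\|u_0\|$. We maintain $M=O(m\gamma)$, which holds initially. Points in the image of $\Phi$ have norm at most $(N+1)M$. Hence Lemma 2.2(b) works with $\Gamma,\sqrt Z,\Lambda\le\mathrm{poly}(N)M$, where we also take $\Lambda\ge M,\|\pi_p\|,|\omega_p|^{1/2}$.

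The new value of $M$ is $O(m\Lambda)$ and the new gap is $\Lambda$, so the invariant is restored. Each application multiplies $M$ by $\mathrm{poly}(N)$ and the common denominator by at most a constant. The final conversion to a chain adds polynomially many bits. ∎

We can pad a chain without changing its length. Zero coordinates increase the dimension. An item with $v_j=0$ and very negative $c_j$ is never selected. An item with $v_j=0$ and very positive $c_j$ is always selected, and we raise the quota by one to accommodate it.

### 2.2 From Chains to Robust Regression

**Lemma 2.4.** *If there is a chain of length $T$ and quota $k$ on $N$ items in dimension $d$, then $R(N+d,d,k)\ge T$.*

*Proof.* Let $\eta>0$ be small. For each item, create a row
$$a_j=\eta v_j,\qquad b_j=1+\eta^2\big(c_j+\langle v_j,v([N])\rangle\big).$$
Add the $d$ standard basis vectors as rows with target $0$. If a set $S\subseteq[N]$ is ignored, the fit solves
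$$\Big(I+\eta^2\sum_{j\in[N]\setminus S}v_jv_j^T\Big)x=\eta\sum_{j\in[N]\setminus S}b_jv_j.$$
Thus $x=\eta\,(v([N])-v(S))+O(\eta^3)$ as $\eta\to0$. The last $d$ rows have residuals $O(\eta)$, and row $j\in[N]$ has residual
$$1+\eta^2\big(c_j+\langle v_j,v(S)\rangle\big)+O(\eta^4).$$
A chain is defined by finitely many strict inequalities. For small $\eta$, Algorithm 1 therefore visits $S_1,\dots,S_T$. ∎

For the first bound of Theorem 1.2, apply Lemma 2.3(a) with $m=\lfloor(n-k-d)/3\ell\rfloor$. For the second, apply Lemma 2.3(b) in dimension $d$ with $m=\lfloor\min(k,n-k-d)/3d\rfloor$. There is nothing to prove if $m=0$. Otherwise, pad the chain to dimension $d$, quota $k$, and $n-d$ items, and apply Lemma 2.4.

## 3 Upper Bounds

In this section, we bound the number of sets that a trimming step can produce. We use the following theorem.

**Theorem 3.1 ([CS89]).** *Fix $r\ge2$. Given $n$ points in general position in $\mathbb R^r$ and $k\ge1$, the number of subsets of size at most $k$ cut off by an open halfspace is $O(n^{\lfloor r/2\rfloor}k^{\lceil r/2\rceil})$.*

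**Lemma 3.2.** *Fix $r\ge2$. For any $B\in\mathbb R^{n\times r}$, there are $O(n^{\lfloor r/2\rfloor}k^{\lceil r/2\rceil})$ sets of the form $\mathrm{Top}_k(Bu)$.*

*Proof.* Choose one witness $u$ for each such set $S$, and let $S^+=\{j\in S:\langle B_j,u\rangle\neq0\}$. By the tie-breaking rule, $S^+$ determines $S$.

Let $B_j'=(1-\eta j)B_j$, with $\eta>0$ small enough for all witnesses. For each witness, there is then a $\tau>0$ such that $|\langle B_j',u\rangle|$ is greater than $\tau$ for $j\in S^+$ and less than $\tau$ otherwise. So $S^+$ is determined by a set of at most $k$ of the $2n$ points $\pm B_j'$ that is strictly separated from the rest. A small perturbation to general position preserves these separations, and Theorem 3.1 applies. ∎

Taking $B=(A\ \ b)$ gives $R(n,d,k)=O(n^{\lceil d/2\rceil}k^{\lfloor d/2\rfloor+1})$ for fixed $d$. Together with $R(n,d,k)\le\binom nk$, this completes the proof of Theorem 1.2.

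## 4 Lower Bounds under Noise

In this section, we prove Theorem 1.3. The instance has one *main row* for each item of a long chain. During calibration, each main row is repeatedly compared with a fixed reference residual and moved toward it by shrinking amounts. Afterwards the main residuals agree to exponential precision, and the algorithm follows the chain.

Their common value still depends on the noise, so we need a chain that is invariant under scaling. Given a chain with quota $k_0$, define $B_j=(1+\eta^2c_j/k_0,\ \eta v_j)$. Then
$$\langle B_i,B_j\rangle=1+\eta^2\Big(\frac{c_i+c_j}{k_0}+\langle v_i,v_j\rangle\Big)+O(\eta^4).\tag{2}$$
For $|S|=k_0$, it follows that $\langle B_j,B(S)\rangle$ is $\eta^2$ times the score of $j$ at $v(S)$, plus a term independent of $j$, plus $O(\eta^4)$.

Apply this to Lemma 2.3(b) with $m=2$ and $\eta=2^{-\mathrm{poly}(N)}$, and rescale. We obtain rational vectors with $\|B_j\|_1\le1$, distinct $k_0$-sets $U_1,\dots,U_T\subseteq[N]$ with $T\ge2^{N/12}$, and $\mu\in[2^{-\mathrm{poly}(N)},1]$ such that
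$$\langle B_i-B_j,\,B(U_t)\rangle\ge\mu\qquad\text{for } t<T,\ i\in U_{t+1},\ j\notin U_{t+1}.\tag{3}$$
The sets $U_t$ will be the main rows that are *kept*.

### 4.1 The Construction

**Parameters.** Let $1/\varepsilon$ be a sufficiently large absolute integer constant. For the rest of this section, $O(\cdot)$ hides absolute constants independent of $\varepsilon$. Set
$$\delta=\varepsilon^3,\qquad \lambda_l=\varepsilon^4(2/3)^{l-1},\qquad\sigma=\varepsilon^5,\qquad\nu=\sigma\mu/N.$$
Choose integers $D,F\ge4$, polynomial in $N$, such that $\lambda:=\lambda_{D+1}$ and $2^{-F}$ are both at most $\sigma\mu\nu^2$. Let $H=N/\sigma$ and $q=N+2H+F+4$.

We call $x_t$ *fit $t$*. The residuals at fit $t$ decide which rows are kept in fit $t+1$. Let $P=N(D+1)F$, and divide fits $1,\dots,P$ into *stages* of $F$ consecutive fits. The stages are indexed by $(j,l)\in[N]\times[D+1]$ in lexicographic order. Define
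$$\kappa_{j,l}=\lambda_l\quad(l\le D),\qquad \kappa_{j,D+1}=\begin{cases}-3\lambda&j\in U_1,\\-9\lambda&j\notin U_1.\end{cases}$$

**Variables.** The *working variables* are a scalar $y$, a vector $\xi$ of the same dimension as the $B_j$, and a scalar $z_{j,l}$ for each stage. The *clock variables* are $\alpha_0,\dots,\alpha_P$ and $\beta_1,\dots,\beta_P$. For $t\in[P]$, write
$$\phi_t=\alpha_{t-1}+\alpha_t+\beta_t+\tfrac72\varepsilon,\qquad\psi_t=\tfrac12(1+\beta_t/\varepsilon).$$
We will show that $\psi_t$ is close to $0$ before fit $t$ and close to $1$ from fit $t$ on.

**Rows.** We specify a row by its residual without noise, which is an affine function of the variables. A *gated pair* for a function $\rho$ of the working variables consists of the two rows $\rho\pm G$, where $G=3(1-\psi_t+\psi_{t'})$. The pair is *open* at fits $t,\dots,t'-1$ and *closed* otherwise. Omitting $\psi_{t'}$ gives a pair that stays open. The instance has the following rows.

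1. *Main rows.* For each $j\in[N]$, the row $1+\lambda_1-y-\nu\langle B_j,\xi\rangle+4\sum_l\kappa_{j,l}z_{j,l}$.
2. *Anchors.* The row $y$, each coordinate of $\xi$, and two copies of each $z_{j,l}$.
3. *Gated pairs.* For each stage $(j,l)$, writing $z=z_{j,l}$:
   * $H$ *holding* pairs for $y+\delta$, open at fits $2,\dots,F-1$ of the stage. Those of the last stage stay open.
   * One *pushing* pair for $z+\frac12$, open only at fit $2$ of the stage.
   * If $l\le D$, one *detecting* pair for $\frac54-\delta-y-z$, open only at fit $2$ of the stage.
4. *Funnels.* For each $z=z_{j,l}$ and each $\zeta\in\{-\frac14,\frac14\}$, the $F-3$ rows $w(\zeta-z)$ with *weights* $w=2^4,\dots,2^F$.
5. *Reference rows.* There are $2q$ copies of the constant $1$.
6. *Spare rows.* For each stage, $F-3$ copies of $3\psi_t$, where $t$ is the last fit of the stage. There are also $q+2H+k_0$ *final* spare rows $3\psi_P$.
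7. *Clock rows.* There are $K$ copies of each of $\alpha_t$, $\beta_t$, $1-\varepsilon\phi_t$, and $1+\varepsilon\phi_t$. Here $K$ is $\varepsilon^{-4}$ times the number of gated and spare rows.
8. *Steering rows.* For each variable $\chi$, the two rows $M(\chi-\chi^0\pm3)$, where $M$ is large and $\chi^0$ is the value of $\chi$ at the point $x^0$ defined next.

The point $x^0$ has $y=-\delta$, $\xi=0$, all $z_{j,l}=0$, and $\alpha_0=0$. For $t\ge1$, it has $\alpha_t=-2\varepsilon$ and $\beta_t=-\varepsilon$.

Call a row *low* if its residual, including noise, has absolute value at most $1-\varepsilon^2/4$. Call it *high* if this absolute value is at least $1+\varepsilon^2/4$.

At $x^0$, the low rows are the anchors, the spare rows, and the clock rows $\alpha_t$, $\beta_t$, $1-\varepsilon\phi_1$, and $1+\varepsilon\phi_t$ for $t\ge2$. Let $n_0$ be their number. All other rows are high, except for the main and reference rows. We choose $k$ so that exactly $n_0+q$ rows are kept.

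### 4.2 The Analysis

Fix any noise $g$ with $\|g\|_\infty\le\sigma$, and write $r_j$ for the noisy residual of main row $j$. We argue by induction over the fits. After fit $0$, the following properties will always hold:

* The anchors and the rows $\alpha_t,\beta_t$ are kept, so the fit is unique.
* All variables lie in $[-1,1]$, so the steering rows are high and are ignored.
* Both rows of a gated pair are kept, or neither is.

A kept gated pair with noise $g',g''$ contributes
$$2\Big(\rho+\frac{g'+g''}2\Big)^2+2\Big(G+\frac{g'-g''}2\Big)^2$$
to the loss. Hence each fit splits exactly into one problem for the clock variables and another for the working variables.

We begin with the clock. It is in *state* $t\in[P]$ if the kept rows among $1\pm\varepsilon\phi_i$ are all copies of $1-\varepsilon s_i\phi_i$, where $s_i=1$ for $i\le t$ and $s_i=-1$ for $i>t$.

**Lemma 4.1.** *In state $t$, we have $\psi_i=\mathbf 1[i\le t]+O(\varepsilon^2)$. The rows $\alpha_i,\beta_i$ and the rows of state $\min(t+1,P)$ are low, and the other clock rows are high.*

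*Proof.* Divide the normal equations of the clock by $K$. Each clock variable occurs in at most two of the $\phi_i$. By the choice of $K$, the resulting matrix differs from $I$ by $O(\varepsilon^2)$ in maximum absolute row sum.

Set $s_0=s_{P+1}=0$. Up to $O(\varepsilon^3)$, the right-hand side is $\varepsilon(s_i+s_{i+1})$ for $\alpha_i$ and $\varepsilon s_i$ for $\beta_i$. The solution therefore has these same values up to $O(\varepsilon^3)$. This proves the claim about $\psi_i$ and gives
$$\varepsilon\phi_i=\varepsilon^2\big(s_{i-1}+3s_i+s_{i+1}+\tfrac72\big)+O(\varepsilon^4).$$
The expression in parentheses is at least $\frac12$ for $i\le t+1$ and at most $-\frac12$ for $i>t+1$. ∎

In all fits below, $|\rho|\le1.6$ for every gated pair. So closed pairs are high, and open pairs have residuals $\rho+O(\varepsilon^2)$.

We next record two facts about the working variables.

**Lemma 4.2.** *Consider a fit in which at most one detecting pair is kept, and only together with the holding and pushing pairs of its stage.*

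*(a) Suppose that at some point, every working variable is within $\Delta$ of its optimal value given the others. Then the fit is within $2\Delta$ of this point in every working variable.*

*(b) Suppose that the kept rows involving $z=z_{j,l}$ are its anchors, a nonempty part of its funnel for $\zeta$, and possibly main row $j$ with $|r_j|\le2$. Let $W$ be the largest kept weight. Then*
$$|z-\zeta|\le(1+2\sigma W)/W^2.$$
*All rows of this funnel with weight at most $2W$ are low, and all rows of the opposite funnel are high.*

*Proof.* (a) We claim that in each normal equation, the off-diagonal coefficients sum in absolute value to at most half the diagonal coefficient.

* For a coordinate of $\xi$, the diagonal is at least $1$ and the sum is $O(N\nu)=O(\sigma)$.
* For $z_{j,l}$, the diagonal is at least $2$ and main row $j$ contributes $O(\varepsilon^4)$ to the sum. A detecting pair contributes $2$, but then the diagonal is at least $6$.
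* For $y$, each main row contributes $1$ to the diagonal and $O(\varepsilon^4)$ to the sum. A detecting pair contributes $2$ to the sum, but then the holding pairs add $2H$ to the diagonal.

Replacing all variables by their conditional optima is thus a $\frac12$-contraction in $\ell_\infty$, whose fixed point is the fit. This proves (a).

(b) The kept weights sum to at most $2W$. The normal equation for $z$ gives
$$\Big(2+\sum_{w\text{ kept}}w^2\Big)|z-\zeta|\le2|\zeta|+2\sigma+2\sigma W+O(\varepsilon^4)\le1+2\sigma W.$$
A row of weight at most $2W$ therefore has absolute residual at most $2/W+5\sigma<\frac14$. Rows of the opposite funnel have absolute residual greater than $7$. ∎

A fit is *clean* if its kept rows involving working variables are the anchors and one complete funnel for each finished stage. Each of these rows involves a single variable. Hence $y$ and $\xi$ take exactly the same values $y^*,\xi^*$ in all clean fits. Likewise, $z_{j,l}$ has one clean value before its stage and one after it.

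Let $\tau$ be the $q$-th smallest residual of a reference row. Define the *error* $E_j=r_j-\tau$, evaluated in the clean fit for the stages finished so far.

**Lemma 4.3.** *Suppose stage $(j,l)$ begins with a clean fit in which $E_i>0$ for all $i\ne j$. In its last fit, the kept rows involving working variables are the anchors, its holding pairs, and one complete funnel for each stage up to $(j,l)$. The next stage, if any, begins with a clean fit.*

*The stage leaves $E_i$ unchanged for $i\ne j$. It adds $\pm\theta\kappa_{j,l}$ to $E_j$, where $\theta\in[0.9,1.1]$. If $l\le D$, the sign is $+$ when $E_j<0$ and $-$ when $E_j>0$. If $l=D+1$, the sign is $-$.*

*Proof.* We first locate the trimming threshold at fits before $P$. Each finished stage makes $F-3$ funnel rows low and $F-3$ spare rows high. The number of low clock rows is constant. So exactly $n_0$ rows are low at the first fit of a stage.

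Within the stage, this count is affected only by the $N$ main rows, the at most $2H+4$ gated rows of the stage, one funnel, and $F-3$ spare rows. Thus at least $n_0-q$ rows are low, and at most $n_0+q$ non-reference rows have absolute residual at most $1+\sigma$. The $2q$ reference residuals lie in $[1-\sigma,1+\sigma]$. Consequently, rows with absolute residual below this interval are kept in the next fit, and rows above it are ignored.

We now follow the stage, writing $z=z_{j,l}$. Throughout, Lemma 4.2(b) keeps the completed funnels low and their variables within $O(\sigma)$ of $\pm\frac14$. Lemma 4.2(a) keeps $\xi$ and the variables of later stages within $O(\varepsilon^4)$ of $0$, so the funnels of later stages are high.

*Fit 1.* Exactly $n_0$ rows are low, and all rows other than these, the main rows, and the reference rows are high. So the $q$ smallest main and reference residuals are kept next. No main row $i\ne j$ is among them, since $E_i>0$. Row $j$ is among them if $E_j<0$ and is not if $E_j>0$. We say that the test *fires* if row $j$ is kept.

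*Fit 2.* If the test fires, $y$ balances its anchor against main row $j$, and Lemma 4.2(a) gives $y=\frac12+O(\varepsilon^4)$. Otherwise $y=O(\sigma)$. In both cases $z=O(\varepsilon^4)$, so its funnels are high.

The pairs of the stage are now open. The holding and pushing pairs are low. The detecting pair, if present, has residuals near $\frac34$ if the test fired and near $\frac54$ otherwise. It is therefore kept next exactly when the test fired.

*Fit 3.* An arbitrary set of main rows may be kept. Since $H=N/\sigma$, the holding pairs outweigh them, and Lemma 4.2(a) gives
$$y=-\delta+O(\varepsilon^4),\qquad z=\zeta+O(\varepsilon^4).$$
Here $\zeta$ is the average of the targets of the anchors and the kept pairs for $z$. It equals $(0-\frac12+\frac54)/3=\frac14$ if the detecting pair is kept, and $(0-\frac12)/2=-\frac14$ otherwise.

Every main residual is $1+\delta+O(\varepsilon^4)>1+\sigma$, and the pushing and detecting pairs are closed. All of these rows are ignored next. In the funnel for $\zeta$, the row of weight $2^4$ is low. The opposite funnel is high.

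*Fits 4 to $F$.* Every kept row now involves at most one working variable. The holding pairs keep $y=-\delta+O(\sigma)$, so the main residuals remain $1+\delta+O(\varepsilon^4)$. By Lemma 4.2(b) and induction, the $i$-th fit of the stage keeps all rows of weight at most $2^i$ in the funnel for $\zeta$. The funnel is therefore complete in fit $F$. Unless this is the last stage, the holding pairs are closed at fit $F$, and the next fit is clean.

The only clean value that has changed is that of $z$, which moved from $O(\sigma)$ to $\zeta+O(\sigma)$. This variable appears in no main row other than $j$, where its coefficient is $4\kappa_{j,l}$. The lemma follows. ∎

*Proof of Theorem 1.3.* Fit $0$ uses all rows. The steering rows contribute $2M^2\|x-x^0\|_2^2$ to the loss, up to a constant and a shift of each coordinate by at most $\sigma/M$. So for a suitable $M=2^{\mathrm{poly}(N)}$, fit $0$ is within $O(\sigma)$ of $x^0$ in every coordinate. It has the same low and high rows as $x^0$, and its main residuals exceed $1+\sigma$. Thus fit $1$ is clean and has the clock in state $1$.

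*Calibration.* Initially, $E_j=\lambda_1+O(\sigma)\in(0,2\lambda_1)$ for every $j$. Suppose $|E_j|\le2\lambda_l$ before a stage $(j,l)$ with $l\le D$. By Lemma 4.3, after the stage we have
$$|E_j|\le1.1\lambda_l\le2\lambda_{l+1}.$$
Hence $|E_j|\le2\lambda$ before stage $(j,D+1)$. After that stage,
$$E_j\in[0.7\lambda,\,5.3\lambda]\ \text{ if }j\in U_1,\qquad E_j\in[6.1\lambda,\,11.9\lambda]\ \text{ if }j\notin U_1.\tag{4}$$
In particular, $E_j$ is positive again. So the hypothesis of Lemma 4.3 holds in every stage.

*Starting the chain.* At fit $P$, the last holding pairs stay open and the final spare rows become high. The number of low rows and reference rows together is
$$n_0+2H-(q+2H+k_0)+2q=n_0+q-k_0.$$
The main residuals are $1+\delta+O(\varepsilon^4)$, which is above all of these rows and below all high rows. So exactly the $k_0$ main rows with the smallest residuals are kept next. At fit $P$, the difference $r_j-E_j$ does not depend on $j$. By (4), the kept set is $U_1$.

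*Following the chain.* Consider a later fit in which the set of kept main rows is $U_t$. The clock stays in state $P$. By Lemma 4.2, the same rows are low and high as at fit $P$, and the main residuals are still $1+\delta+O(\varepsilon^4)$. So again exactly $k_0$ main rows are kept next.

The normal equations give $\xi=\xi^*+\nu\sum_{i\in U_t}r_iB_i$. They also show that each $z_{j,l}$ differs from its clean value by $O(|\kappa_{j,l}|4^{-F})$. Let $\bar r=\tau-y+y^*$, which lies in $[\frac12,2]$. Then
$$r_j=\bar r+E_j-\nu^2\sum_{i\in U_t}r_i\langle B_i,B_j\rangle+O(4^{-F}).$$
This implies $r_j=\bar r+O(N\nu^2)$ for all $j$. Substituting this estimate into the sum, and using (4) and our choice of parameters, we get
$$r_j=\bar r\big(1-\nu^2\langle B_j,B(U_t)\rangle\big)+O(\sigma\mu\nu^2).$$
By (3), the $k_0$ smallest main residuals are those of $U_{t+1}$. The algorithm therefore takes at least $2^{N/12}$ rounds.

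*Size and normalization.* The instance has $\mathrm{poly}(N)$ rows with entries of $\mathrm{poly}(N)$ bits. Translate the variables so that $x^0=0$, which changes no residual of any fit. The entries of $b$ are then the noiseless residuals at $x^0$. At least $n_0+2q$ of them have absolute value at most $1$, so at most $k$ exceed $1$.

Given a large $n$, choose $N=n^{\Theta(1)}$ so that the instance has at most $\sqrt n$ rows. Pad it with zero rows, leaving $k$ unchanged. These rows are always low and do not affect the analysis. The Gaussian statement follows from a union bound, since each entry exceeds $\sigma$ in absolute value with probability at most $n^{-2}$. ∎

## 5 Sparse Regression and Sparse PCA

In this section, we transfer our bounds to two other heuristics.

### 5.1 Hard Thresholding Pursuit

Given $X$, $y$, and $k$, hard thresholding pursuit starts from $w_0=0$. It sets
$$S_t=\mathrm{Top}_k\big(w_{t-1}+X^T(y-Xw_{t-1})\big),$$
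and lets $w_t$ minimize $\|Xw-y\|_2$ over vectors supported on $S_t$.

*Proof of Theorem 1.4.* Take the chain of Lemma 2.3(a) with $\ell=k$ and $m=\lfloor(n-k)/3k\rfloor$, padded to $n$ items. Let $Q_{ij}=\langle v_i,v_j\rangle$. For small $\eta>0$, define
$$X=(I-\eta^2Q)^{1/2},\qquad y=X^{-1}(\mathbf 1+\eta^2c).$$
The best vector supported on a set $S$ is $w=\mathbf 1_S+O(\eta^2)$. Hence
$$w+X^T(y-Xw)=\mathbf 1+\eta^2(c+Qw)=\mathbf 1+\eta^2(c+Q\mathbf 1_S)+O(\eta^4).$$
The entries of $c+Q\mathbf 1_S$ are the scores at $v(S)$. For small $\eta$, the algorithm therefore follows the chain, and $\|X-I\|_2\le\varepsilon$. ∎

Theorem 1.3 also transfers, through the reduction from robust regression to sparse regression in [PSZ22].

**Corollary 5.1.** *For all large $n$, there are a matrix $X$ with $n$ columns and orthonormal rows, a target $y$, and $k\le\sqrt n$ satisfying the following. Some $k$-sparse $w$ has $\|Xw-y\|_2\le\sqrt n$. If independent centered Gaussian noise of standard deviation $\sigma/(2\sqrt{\ln n})$ is added to each entry of $y$, then hard thresholding pursuit visits at least $2^{n^c}$ supports with probability at least $1-1/n$.*

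*Proof.* Take $(A,b,k)$ from Theorem 1.3. Let the rows of $X$ be an orthonormal basis of the orthogonal complement of the column space of $A$, and let $y=Xb$. For $w$, restrict $b$ to its entries of absolute value greater than $1$. The noisy target is distributed as $Xb'$, where $b'=b+g$ and $g$ is the Gaussian vector in Theorem 1.3.

Minimizing $\|X(b'-w)\|_2$ over $w$ supported on $S$ is the same as minimizing $\|b'-w-Ax\|_2$ over such $w$ and all $x$. At the optimum, $x$ is the fit that ignores $S$, and $X^TX(b'-w)=b'-w-Ax$. The next support is thus $\mathrm{Top}_k(b'-Ax)$. So hard thresholding pursuit visits the same sets as Algorithm 1. ∎

### 5.2 The Truncated Power Method

Given a PSD matrix $\Sigma$ and a vector $x$, an iteration of the truncated power method computes $\Sigma x$, zeroes the entries outside $\mathrm{Top}_k(\Sigma x)$, and normalizes the result.

*Proof of Theorem 1.5.* Write $\Sigma=BB^T$ with $B\in\mathbb R^{n\times r}$. Every selected set has the form $\mathrm{Top}_k(Bu)$, and each contains at most $2^k$ possible supports. The upper bound follows from Lemma 3.2 and the bound $\binom nk$.

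For the lower bound, let $\ell=\min(k,\lfloor r/2\rfloor)$. Lemma 2.3(a) and padding give a chain of length $\Omega(n^\ell)$ and quota $k$ on $n$ items in dimension $r-1$. Let $\Sigma$ be the Gram matrix of the vectors $B_j\in\mathbb R^r$ in (2), with $k_0=k$. Start from a multiple of $\mathbf 1_{S_1}$.

Normalization does not affect supports, so we scale each iterate to have coordinate sum $k$. For any nonnegative $x$ with this sum, (2) gives
$$(\Sigma x)_j=k+\eta^2\Big(\frac{\langle c,x\rangle}k+c_j+\Big\langle v_j,\sum_ix_iv_i\Big\rangle\Big)+O(\eta^4),$$
uniformly in $x$. In particular, every entry of $\Sigma x$ is $k+O(\eta^2)$. So an iterate with support $S$ equals $\mathbf 1_S+O(\eta^2)$, with a constant independent of the iteration.

Substituting this estimate shows that $(\Sigma x)_j$ is $\eta^2$ times the score of $j$ at $v(S)$, plus a term independent of $j$, plus $O(\eta^4)$. For small $\eta$, the supports therefore follow the chain. ∎
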